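\documentclass{article}
\usepackage{fullpage,amsmath,amssymb,amsthm}
\newcommand{\bbP}{\mathbb P}\newcommand{\bbQ}{\mathbb Q}\newcommand{\bbM}{\mathbb M}
\newcommand{\E}{\mathbb E}\newcommand{\Sph}{\mathbb S^{d-1}}
\newcommand{\cH}{\mathcal H}\newcommand{\cX}{\mathcal X}\newcommand{\cA}{\mathcal A}
\newcommand{\cN}{\mathcal N}\newcommand{\bS}{\mathbf S}\newcommand{\bB}{\mathbf B}
\newcommand{\bI}{\mathbf I}\newcommand{\bD}{\mathbf D}\newcommand{\bJ}{\mathbf J}
\newcommand{\op}{\mathrm{op}}\newcommand{\HS}{\mathrm{HS}}
\newcommand{\Tm}{T^{\mathrm{mean}}_\gamma}\newcommand{\Tc}{T^{\mathrm{cov}}_\gamma}
\DeclareMathOperator{\tr}{tr}\DeclareMathOperator{\Var}{Var}\DeclareMathOperator{\sign}{sign}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}

\title{\bfseries Kernel Embeddings\\ and the Price of Using Only the Mean}
\author{Claude}
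\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Santoro, Waghmare and Panaretos showed that kernel covariance embeddings send distinct non-atomic distributions to singular Gaussian measures, and that a shift of the mean embedding never has this effect. They predicted that tests using the covariance outperform tests using only the mean, whitened or not. We determine the size of this advantage for distributions on a $d$-dimensional sphere that differ in their moments of order at most $m$. For a fixed Gaussian, Laplace or similar kernel, the best whitened mean test needs $d^{\theta(m)+o(1)}$ observations, where $\theta(m)$ is an explicit exponent between $2m/3-1/6$ and $2m/3$. The lower bound covers every spectral regulariser. A covariance embedding test needs only $d^{m/2+o(1)}$ observations, which no test can improve. We then construct an anisotropic example in which, for even $m$, whitened mean tests with the Gaussian kernel need $d^{m-o(1)}$ observations \emph{at every bandwidth}, while $d^{m/2+o(1)}$ still suffice for the covariance test. Using only the mean can therefore square the sample size.
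\end{abstract}

\section{Introduction}

Classical multivariate analysis offers two ways of comparing samples. Hotelling's test measures the difference of their means in the metric of the pooled covariance, and Bartlett's test \cite{bartlett} compares the covariances themselves. In the original coordinates these address different hypotheses. After an embedding by a universal kernel they address the same one, because either moment then determines the distribution. Kernel testing has mostly followed Hotelling. Maximum Mean Discrepancy (MMD) \cite{gretton} uses the norm of the mean shift, while the kernel Fisher discriminant \cite{hbm} and spectrally regularised tests \cite{hsl} first whiten the shift by an estimated covariance operator.

Santoro, Waghmare and Panaretos \cite{swp} gave a reason to follow Bartlett. Write $\mu_\bbP$ and $\bS_\bbP$ for the mean and covariance embeddings of $\bbP$, and let $\Gamma=(\bbP+\bbQ)/2$. For distinct non-atomic $\bbP,\bbQ$ they proved that
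\begin{equation}\label{eq:swp}
\cN(0,\bS_\bbP)\perp\cN(0,\bS_\bbQ),\qquad\text{whereas}\qquad \cN(\mu_\bbP,\bS_\Gamma)\sim\cN(\mu_\bbQ,\bS_\Gamma).
\end{equation}
They argued from this that, for a given kernel and bandwidth rule, criteria based on the covariance should be more powerful than criteria based on the mean. Santoro and Panaretos \cite{sp} built such a test, proved consistency guarantees, and observed large gains, particularly in high dimension.

However, \eqref{eq:swp} concerns populations, and does not say how many observations can be saved. That requires a lower bound for the competing tests. Existing theory points the other way: in fixed dimension, whitening \cite{hsl} or tuning the bandwidth \cite{liyuan} makes mean tests minimax optimal over smoothness classes, and Hagrass and Sriperumbudur \cite{hs} have recently unified these two remedies. The negative results that we know concern unwhitened MMD \cite{hsl,ramdas,yz} or a fixed regularisation parameter \cite{hbm}. The closest is that of Yan and Zhang \cite{yz}, who relate the order of the moments visible to MMD to the growth of the sample size with the dimension.

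We prove two lower bounds, each with a matching exponent from above. The first holds for all whitenings of a fixed kernel (Theorem~\ref{thm:mean}), and is polynomially larger than the sample size needed by the covariance embedding (Theorem~\ref{thm:cov}). The second holds for all whitenings and all bandwidths together, and gives a quadratic gap (Theorem~\ref{thm:square}). To our knowledge, these are the first polynomial separations in sample size between the two halves of \eqref{eq:swp}.

\section{High-Level Overview of Our Contributions}

Suppose that the expectations of some standardised polynomial of degree at most $m$ differ by a constant under $\bbP$ and $\bbQ$. The table gives the exponent $a$ for which $n=d^{a+o(1)}$ observations are necessary and sufficient to detect this.
\begin{center}\renewcommand{\arraystretch}{1.2}
\begin{tabular}{l|cccccc}
$m$&1&2&3&4&5&6\\\hline
best possible test&$1/2$&$1$&$3/2$&$2$&$5/2$&$3$\\\hline
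sphere, fixed kernel: covariance&$1/2$&$1$&$3/2$&$2$&$5/2$&$3$\\
sphere, fixed kernel: best whitened mean&$1/2$&$5/4$&$2$&$5/2$&$13/4$&$4$\\\hline
anisotropic example, best bandwidth: covariance&&$1$&&$2$&&$3$\\
anisotropic example, best bandwidth: best whitened mean&&$2$&&$4$&&$6$
\end{tabular}
\end{center}

Informally, the reason is as follows. A whitened mean test is an MMD test with a data-dependent kernel $H$. Averaged over the roughly $d^m$ directions in which the distributions may differ, its signal-to-noise ratio is at most of order
\[
\frac{n}{d^m}\cdot\frac{\tr H}{\|H\|_{\HS}}.
\]
Whitening helps by flattening the spectrum of $H$, but $n$ observations can flatten only $n$ directions. The second factor is then about $\sqrt n$, and detection requires $n^{3/2}\gtrsim d^m$. The corrections to the exponent $2m/3$ come from the gaps between the eigenvalues of the kernel. The covariance embedding behaves instead like the pointwise square of the whitened kernel. Whitening $n$ features also normalises their $n^2$ products, which leads to $n^2\gtrsim d^m$. In the anisotropic example, the $n$ directions available to a mean test are all used up by irrelevant coordinates until $n$ reaches $d^m$.

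\section{Background and Preliminaries}

Limits are taken as $d\to\infty$, with $n=n(d)$. The order $m\ge1$, the level $\alpha\in(0,1)$ and a separation $\varepsilon\in(0,1/3]$ are fixed. Constants in $\lesssim$ and $\asymp$ may depend on fixed quantities only, and $a\gg b$ means $a/b\to\infty$. We write $W\prec a$ if $\Pr(|W|>d^\eta a)=O(d^{-s})$ for all $\eta,s>0$.

\subsection*{Embeddings and Tests}

Let $k$ be a continuous kernel with $k(x,x)=1$, reproducing kernel Hilbert space $\cH$ and features $k_x$. A finite measure $\bbP$ has embeddings $\mu_\bbP=\int k_x\,d\bbP$ and $\bS_\bbP=\int k_x\otimes k_x\,d\bbP$.

We observe independent pairs $(X_i,Y_i)$, $i\le n$. The label $Y_i$ is a fair sign, and $X_i$ has law $\bbP$ if $Y_i=1$ and $\bbQ$ otherwise. Put
\[
\bbP_n=\frac2n\sum_{Y_i=1}\delta_{X_i},\qquad \bbQ_n=\frac2n\sum_{Y_i=-1}\delta_{X_i},\qquad\Gamma_n=\frac{\bbP_n+\bbQ_n}2 .
\]
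A statistic $T$ is viewed as a function of the labels. Its test rejects when the $p$-value $2^{-n}\#\{y\in\{\pm1\}^n:T(y)\ge T(Y)\}$ is at most $\alpha$. This has level $\alpha$ whenever $\bbP=\bbQ$.

As in \cite{hs,hsl}, mean tests receive an independent unlabelled sample $Z=(Z_1,\dots,Z_n)$ from $\Gamma$. Let $\cH_Z$ be the span of the $k_{Z_a}$. A \emph{whitening} is any positive semidefinite operator $\bB$, chosen as a function of $Z$, that acts as a multiple of the identity on $\cH_Z^\perp$. Every non-negative function of the empirical covariance operator of $Z$, centered or not, is a whitening. This includes the identity, ridge and Showalter regularisation, and spectral truncation, with arbitrary parameters. A \emph{whitened mean test} uses
\[
T_\bB=\langle\mu_{\bbP_n}-\mu_{\bbQ_n},\bB(\mu_{\bbP_n}-\mu_{\bbQ_n})\rangle_\cH=\frac4{n^2}\sum_{i,j}Y_iY_jH(X_i,X_j),\qquad H(x,x')=\langle k_x,\bB k_{x'}\rangle_\cH .
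\]
Deleting the diagonal terms does not change the test.

We also consider the plug-in statistics for the two halves of \eqref{eq:swp}, which need no auxiliary sample. For $\gamma>0$, the regularised relative entropy between centered Gaussian embeddings \cite{sp} is
\[
D_\gamma(\bbP\|\bbQ)=-\tfrac12\log{\det}_2\big(\bI+(\bS_\bbQ+\gamma)^{-1/2}(\bS_\bbP-\bS_\bbQ)(\bS_\bbQ+\gamma)^{-1/2}\big),
\]
where $\log\det_2(\bI+\mathbf A)=\tr(\log(\bI+\mathbf A)-\mathbf A)$. Define
\begin{align*}
\Tm&=\|(\bS_{\Gamma_n}+\gamma)^{-1/2}(\mu_{\bbP_n}-\mu_{\bbQ_n})\|_\cH^2,\\
\Tc&=D_\gamma(\bbP_n\|\Gamma_n)+D_\gamma(\bbQ_n\|\Gamma_n)\\
&=\log\det(\bI+\bS_{\Gamma_n}/\gamma)-\tfrac12\log\det(\bI+\bS_{\bbP_n}/\gamma)-\tfrac12\log\det(\bI+\bS_{\bbQ_n}/\gamma).
\end{align*}
The first is a kernel Fisher discriminant. The second is the centered criterion of \cite{sp}, symmetrised in the manner of Bartlett.

\subsection*{Kernels on the Sphere}

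Let $\sigma$ be the uniform distribution on $\Sph$. We identify a kernel $H$ with its integral operator on $L^2(\sigma)$, so that its $L^2(\sigma\otimes\sigma)$ norm $\|H\|_2$ is its Hilbert--Schmidt norm. Powers of kernels are pointwise. By the Schur product theorem, $0\preceq H\preceq H'$ implies $0\preceq H^l\preceq H'^l$, and hence $\|H^l\|_2\le\|H'^l\|_2$.

We use standard facts on spherical harmonics \cite{daixu,gmmm}. The harmonics of degree $j$ form a space of dimension $D_j$, which is non-decreasing in $j$ and of order $d^j$ for fixed $j$. The projection $\Pi_j$ onto this space has kernel $D_jG_j$, where $G_j$ is a Gegenbauer polynomial in $x\cdot x'$ with $G_j(x,x)=1$ and $\|G_j\|_2^2=1/D_j$. As a polynomial in $\sqrt d\,x\cdot x'$, the function $\sqrt{D_j}G_j$ converges to the $j$th normalised Hermite polynomial. The Hermite product formula therefore gives, for fixed $a,b,j$ with $a+b+j$ even and $|a-b|\le j\le a+b$,
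\begin{equation}\label{eq:product}
\text{the pointwise product }(D_aG_a)(D_bG_b)\text{ has eigenvalue }\asymp d^{(a+b-j)/2}\text{ in degree }j.
\end{equation}

A \emph{fixed kernel} is $k(x,x')=\sum_{j\ge0}a_j(x\cdot x')^j$, where the $a_j$ are positive, sum to one, and do not depend on $d$. Such kernels are universal. They include the Gaussian and Laplace kernels at any constant bandwidth, which is the scale selected by the median heuristic. Each $(x\cdot x')^j$ is a convex combination of $G_0,\dots,G_j$ in which the weight of $G_j$ tends to one. Thus $k=\sum_jb_jG_j$ with
\begin{equation}\label{eq:coef}
b_j\ge(1-o(1))a_j,\qquad\sum_{i\ge j}b_i\le\sum_{i\ge j}a_i ,
\end{equation}
where the $o(1)$ depends only on $j$ and $d$. The eigenvalue in degree $j$ is $\lambda_j=b_j/D_j\asymp d^{-j}$. Finally, let
\[
k_\gamma(x,x')=\langle k_x,(\bS_\sigma+\gamma)^{-1}k_{x'}\rangle_\cH,\qquad\Lambda=\max\{1,\sup_xk_\gamma(x,x)\}\le\max\{1,1/\gamma\}.
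\]
Passing from $k$ to $k_\gamma$ replaces each eigenvalue $\lambda$ by $\lambda/(\lambda+\gamma)$.

\subsection*{Probabilistic Tools}

Besides the Gaussian Poincar\'e, Gaussian concentration and Efron--Stein inequalities \cite{blm}, we use the following.
\begin{itemize}
\item[(P1)] A polynomial $F$ of bounded degree on a product of at most four spheres has $\|F\|_s\lesssim\|F\|_2$ for each fixed $s<\infty$, and so $F\prec\|F\|_2$. This follows by applying Gaussian hypercontractivity to each harmonic component.
\item[(P2)] Independent vectors $v_j$ in dimension $d^{O(1)}$ with $|v_j|^2\le b$ satisfy $\|\sum v_jv_j^\top\|_\op\prec b+\|\sum\E v_jv_j^\top\|_\op$ (matrix Chernoff \cite{tropp}).
\item[(P3)] If $\xi_i$ are i.i.d.\ in a Hilbert space, $\|\xi_i\|^2\le2\Lambda$ with $\Lambda\ge1$, and $\|\E\xi_1\otimes\xi_1\|_\op\le2$, then $n^{-1}\sum_{i\le n}\xi_i\otimes\xi_i$ is within $1/4$ of its mean in operator norm, except with probability $C\Lambda e^{-n/(C\Lambda)}$. Here $C$ is absolute (operator Bernstein \cite{minsker,tropp}).
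\item[(P4)] Let $A$ be symmetric with zero diagonal and $\|A\|_\HS=1$, and let $Y'$ consist of independent fair signs. Then $\sup_t\Pr(|Y'^\top AY'-t|\le s)\le C\sqrt s+o(1)$ as the largest row norm of $A$ tends to zero. This combines the invariance principle \cite{moo} with the Carbery--Wright inequality \cite{cw}.
\end{itemize}
Suppose that $\bbP,\bbQ$ have $\sigma$-densities in $[1/2,3/2]$. Let $\hat\bS$ be $\bS_{\bbP_n}$, $\bS_{\bbQ_n}$ or $\bS_{\Gamma_n}$, possibly with two specified observations deleted. Applying (P3) to the features $(\bS_\sigma+\gamma)^{-1/2}k_x$ gives
\begin{equation}\label{eq:conc}
\tfrac18(\bS_\sigma+\gamma)\preceq\hat\bS+\gamma\preceq2(\bS_\sigma+\gamma)\qquad\text{except with probability }C\Lambda e^{-n/(C\Lambda)}.
\end{equation}

\section{Mean Embedding vs Covariance Embedding: Exact Exponents}

Let $\cA_m$ consist of the pairs $(\bbP,\bbQ)$ whose $\sigma$-densities satisfy
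\[
\tfrac12\le p,q\le\tfrac32,\qquad\|\Pi_{\le m}(p-q)\|_2\ge\varepsilon .
\]
A sequence of tests is \emph{consistent} if its smallest power over $\cA_m$ tends to one, and \emph{powerless} if that power is at most $\alpha+o(1)$. Define
\begin{equation}\label{eq:theta}
\theta(m)=\max_{j=0,1,2,\dots}\min\Big\{m-\frac j2,\ \frac m2+\frac j4\Big\}
=\frac{2m}3-\begin{cases}0,&m\equiv0\pmod3,\\1/6,&m\equiv1\pmod 3,\\1/12,&m\equiv2\pmod 3.\end{cases}
\end{equation}

\begin{theorem}\label{thm:mean}
Let $k$ be a fixed kernel on $\Sph$.
\begin{itemize}
\item[(i)] If $n\le d^{\theta(m)-\delta}$ for some $\delta>0$, then every whitened mean test is powerless. So is the test based on $\Tm$, for every sequence $\gamma=\gamma_d>0$.
\item[(ii)] If $n\gg d^{\theta(m)}\log d$, then the whitened mean test with $\bB=(n^{-1}\sum_ak_{Z_a}\otimes k_{Z_a}+d^{-\theta(m)})^{-1}$ is consistent.
\end{itemize}
\end{theorem}

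For $m\ge2$ we have $\theta(m)>m/2$. The covariance embedding of the same kernel closes this gap, for odd as well as even orders.

\begin{theorem}\label{thm:cov}
Let $k$ be a fixed kernel on $\Sph$ and $\gamma=d^{1/2-\lceil m/2\rceil}$. If $n\gg d^{m/2}\log d$, then the test based on $\Tc$ is consistent. If $n=o(d^{m/2})$, then every test of level $\alpha$ is powerless.
\end{theorem}

This confirms the prediction of \cite{swp}. But the optimal test does not need the regularised Gaussians to be anywhere near singular.

\begin{proposition}\label{prop:close}
In Theorem~\ref{thm:cov}, let $p=1+h$ and $q=1-h$, with $|h|\le1/2$ and $\Pi_{\le m-1}h=0$. Then $D_\gamma(\bbP\|\Gamma)+D_\gamma(\bbQ\|\Gamma)\lesssim d^{-1/2}$.
\end{proposition}

An example is $h=\frac12\sign(x_1\cdots x_m)$, which gives a pair in $\cA_m$ for large $d$ if $\varepsilon<(2/\pi)^{m/2}$.

\section{The Role of the Bandwidth}

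Theorem~\ref{thm:mean} keeps the kernel fixed, so a mean test might hope to recover by changing its bandwidth. In general it cannot. For $0<\rho\le1$, let
\[
\cX_\rho=\{(u,\sqrt\rho\,v):u,v\in\Sph\}\subset\mathbb R^{2d}.
\]
On this space $\sigma$ denotes the law under which $u,v$ are independent and uniform, and $\cA_m$ consists of the previous densities, regarded as functions of $v$. Thus $u$ is irrelevant noise on a larger scale. We use the Gaussian kernels
\begin{equation}\label{eq:gauss}
k(x,x')=e^{-\beta|x-x'|^2/2}=e^{\beta(u\cdot u'-1)}\,e^{\beta\rho(v\cdot v'-1)},\qquad0<\beta<\infty .
\end{equation}

\begin{theorem}\label{thm:square}
Let $m$ be even.
\begin{itemize}
\item[(i)] There is a sequence $\rho_d>0$ such that, on $\cX_{\rho_d}$, every whitened mean test with a Gaussian kernel is powerless if $n\le d^{m-\delta}$ for some $\delta>0$. Both $\beta\in(0,\infty)$ and $\bB$ may be arbitrary functions of $d$, $n$ and $Z$.
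\item[(ii)] For every sequence $\rho_d\in(0,1]$, there are deterministic $\beta,\gamma$ for which the test based on $\Tc$ is consistent when $n\gg d^{m/2}\log d$. There is also a whitened mean test with a Gaussian kernel that is consistent when $n\gg d^m\log d$. Every test of level $\alpha$ is powerless when $n=o(d^{m/2})$.
\end{itemize}
\end{theorem}

By (ii), the quadratic gap in (i) is the largest that occurs in this family of problems.

\section{Discussion}

The advantage of the covariance embedding in these problems comes from the cost of estimating the whitening. With the population operator, $(\bS_\sigma+d^{-m})^{-1}$ would flatten all harmonics of degree at most $m$ on the sphere. The guarantees in \cite{hs} ask for about $\gamma^{-1}\log(1/\gamma)$ auxiliary observations to imitate such an operator. Our lower bounds show that no other regulariser avoids a polynomial loss. Since $\bS_\bbP$ is itself a mean embedding for the kernel $k^2$, it is this restriction on the whitening that distinguishes the two approaches. The case $m=2$, with sample sizes $d$ and $d^{5/4}$, is a spherical analogue of the covariance experiment in \cite{swp}.

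The results have limits. Group membership is decided by coin flips, and we do not treat fixed group sizes. Whitenings and bandwidths may not be trained on labels. The sequence $\rho_d$ is obtained by compactness, so Theorem~\ref{thm:square} does not say how much anisotropy is needed, and its lower bound does not cover $\Tm$.

Several ingredients are borrowed. Averaging over random alternatives is Ingster's method \cite{ingster}, and the principle that a test has only a limited amount of power to share among orthogonal directions appears in \cite{janssen}. That the high-degree part of a kernel acts as a ridge is known from \cite{elkaroui,gmmm}, and Lemma~\ref{lem:gram}(i) is a quantitative form of a Gram matrix bound in \cite{gmmm}. Theorem~\ref{thm:square}(ii) uses the flat limit of the Gaussian kernel \cite{bu,df}.

\section{Proofs of Main Results}

Throughout, $L=4m$. On $\cX_\rho$, degree means total degree in $(u,v)$.

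\subsection*{Lower Bounds}

All the lower bounds use one prior. Let $g=D_m^{-1/2}\sum_a\xi_a\varphi_a$, where the $\varphi_a$ are orthonormal harmonics spanning degree $m$ (in $v$, on $\cX_\rho$) and the $\xi_a$ are independent standard normals. Then $g$ has covariance $G_m$, and
\[
h=\tfrac13\sin g\qquad\text{has covariance}\qquad\Sigma=\tfrac1{9e}\sinh G_m .
\]
For $f\in L^2(\sigma)$, the map $\xi\mapsto\langle f,h\rangle$ is odd and $\|f\|_2D_m^{-1/2}$-Lipschitz. By the Poincar\'e inequality,
\begin{equation}\label{eq:Sigma}
\|\Sigma\|_\op\le1/D_m .
\end{equation}
Under the law $\bbM$, let the $X_i$ and $Z_a$ be i.i.d.\ from $\sigma$ and independent of $g$, and let the labels be conditionally independent with means $h(X_i)$.

\begin{lemma}\label{lem:prior}
If $n=o(d^m)$, the smallest power of any test over $\cA_m$ is at most $\bbM(\mathrm{reject})+o(1)$. If $n=o(d^{m/2})$, every test of level $\alpha$ has $\bbM(\mathrm{reject})\le\alpha+o(1)$.
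\end{lemma}

\begin{proof}
Let $\bar h=\int h\,d\sigma$ and $p,q=1\pm(h-\bar h)$. By \eqref{eq:Sigma}, $\E\bar h^2\le1/D_m$. Also $\|g\|_2\to1$ in probability, and $\int g\sin g\,d\sigma$ has mean $e^{-1/2}$ and variance $O(\|G_m\|_1)=o(1)$. Hence
\[
\|\Pi_m(p-q)\|_2\ge2\langle h,g\rangle/\|g\|_2\to\tfrac23e^{-1/2}>\tfrac13,
\]
and the pair belongs to $\cA_m$ with probability tending to one. Its pooled law is $\sigma$. By Pinsker's inequality, changing the label means from $h-\bar h$ to $h$ costs at most $\sqrt n|\bar h|$ in total variation. This proves the first claim. If $h'$ is an independent copy of $h$, the $\chi^2$ divergence of $\bbM$ from the null $\bbP=\bbQ=\sigma$ is
\[
\E(1+\langle h,h'\rangle)^n-1\le\E e^{n\langle h,h'\rangle}-1\le e^{n^2/D_m}-1
\]
by Gaussian concentration. This proves the second.
\end{proof}

The assertions about arbitrary tests in Theorems~\ref{thm:cov} and~\ref{thm:square} follow. For the remaining lower bounds we work under $\bbM$ and may assume that
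\[
d^{1/4}\le n\le d^{m-\delta}.
\]
Let $G=(G_m(X_i,X_j))_{i,j\le n}$, and let $E$ be the off-diagonal part of $(\Sigma(X_i,X_j))_{i,j\le n}$.

\begin{lemma}\label{lem:gram}
(i) $\|E\|_\op\le\|G-I\|_\op\prec\sqrt{n/D_m}$.

(ii) If $F_d\ne0$ are polynomials as in (P1) and $\eta_d\to0$, then $\Pr(|F_d|\le\eta_d\|F_d\|_2)\to0$.
\end{lemma}

\begin{proof}
(i) Entrywise multiplication by a correlation matrix does not increase the operator norm. Expanding $\sinh$ thus gives the first inequality. The matrix $G$ is the Gram matrix of independent unit vectors with second moment $I/D_m$, so $\|G\|_\op\prec1$ by (P2). Fix $J\subset\{1,\dots,n\}$ and condition on $(X_i)_{i\in J}$. The columns of the block $G_{J,J^c}$ are independent, with second moment $G_{J,J}/D_m$. By (P1), their squared lengths are $\prec n/D_m$. Truncating them and applying (P2) gives $\|G_{J,J^c}\|_\op\prec\sqrt{n/D_m}$. This norm is at most $n$, so the same bound holds for each of its moments, up to $d^{o(1)}$ and uniformly in $J$. Now $G-I$ is four times the average over $J$ of these blocks, padded with zeros. Minkowski's and Markov's inequalities finish the proof.

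(ii) Normalise $\|F_d\|_2=1$ and draw independent points $W_0,\dots,W_r$. By (P1) and the Paley--Zygmund inequality, $\max_i|F_d(W_i)|\ge1/2$ except with probability $e^{-cr}$, for a constant $c>0$. In each spherical factor the points span an $r$-dimensional subsphere. Given these subspheres, $W_0$ is uniform on their product. On this fixed manifold, the polynomials of bounded degree and supremum norm one form a compact set, and each vanishes on a null set. Their small-ball probabilities therefore tend to zero uniformly. So the upper limit in (ii) is at most $e^{-cr}$, for every $r$.
\end{proof}

The next lemma reduces the power of a quadratic test to a single inner product.

\begin{lemma}\label{lem:blind}
Let $A,\tilde A$ be symmetric matrices with zero diagonal, depending only on $(X,Z)$, with $\|A-\tilde A\|_\HS\to0$ in probability. Suppose that the off-diagonal entries of $\tilde A$ are identically distributed and that
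\begin{itemize}
\item[(a)] $\tilde A_{12}\prec1$ and $\Pr(|\tilde A_{12}|\le\log^{-3}d)\to0$;
\item[(b)] $\tr(\tilde AE)=O_P(nd^{-c})$ for some $c>0$.
\end{itemize}
Then the test based on $y^\top Ay$ has $\bbM(\mathrm{reject})\le\alpha+o(1)$.
\end{lemma}

\begin{proof}
\textbf{Step 1.} By (a) and Markov's inequality, $\|A\|_\HS\ge n/(2\log^3d)$ with probability tending to one, and the largest row norm of $A$ is $O_P(\sqrt n\,d^{1/16})$. Also $\|E\|_\HS=o_P(\sqrt n)$. After rescaling to $\|A\|_\HS=1$, the largest row norm, $\tr(AE)$ and $\eta:=\|G-I\|_\op$ all tend to zero in probability. We condition on $(X,Z)$ and may treat these as deterministic sequences tending to zero.

\textbf{Step 2.} Let $\xi\sim\cN(0,I_n)$, $\xi^*=G^{1/2}\xi$ and $f=\frac13\sin$, acting coordinatewise. Note that $\|G^{1/2}-I\|_\op\le\eta$. Put $r=f(\xi^*)$ and $r'=f(\xi)$. With independent $U_i$ uniform on $[-1,1]$, set
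\[
Y_i=\sign(r_i-U_i),\qquad Y_i'=\sign(r_i'-U_i).
\]
Then $Y$ has its conditional law under $\bbM$, the vector $Y'$ is uniform, and
\begin{equation}\label{eq:flip}
\Pr(Y_i\ne Y_i')=\tfrac12\E|r_i-r_i'|\le\eta .
\end{equation}
For a unit vector $a$, the variables $a^\top r$ and $a^\top r'$ are centered $O(1)$-Lipschitz functions of $\xi$. The gradient of their difference is $G^{1/2}(a\odot f'(\xi^*))-a\odot f'(\xi)$, where $\odot$ is the entrywise product. Concentration and the Poincar\'e inequality give
\begin{equation}\label{eq:lin}
\E(a^\top r)^4+\E(a^\top r')^4\lesssim1,\qquad\E(a^\top(r-r'))^2\lesssim\eta^2 .
\end{equation}

\textbf{Step 3.} Write $Y-Y'=(r-r')+s$ and $Y+Y'=(r+r')+t$. Given $\xi$, the pairs $(s_i,t_i)$ are independent, centered and bounded, with $\E[s_i^2\mid\xi]\le2|r_i-r_i'|$. We have
\[
Y^\top AY-Y'^\top AY'=(r^\top Ar-r'^\top Ar')+s^\top A(r+r')+(r-r')^\top At+s^\top At .
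\]
The second moments of the last three terms are at most constant multiples of
\[
\sum_i\E\big[|r_i-r'_i|\,(A(r+r'))_i^2\big],\qquad\E|A(r-r')|^2,\qquad\sum_{i,j}A_{ij}^2\,\E|r_i-r_i'| .
\]
Each is $O(\eta)$, by Cauchy--Schwarz and \eqref{eq:lin} applied to the rows of $A$. The first term has mean $\tr(AE)$, and half of its gradient is
\[
(G^{1/2}-I)(f'(\xi^*)\odot Ar)+(f'(\xi^*)-f'(\xi))\odot Ar+f'(\xi)\odot A(r-r').
\]
In the same way this has mean square $O(\eta^2)$, which bounds the variance. Hence $Y^\top AY-Y'^\top AY'\to0$ in $L^2$. The rejection region is an upper level set of $y^\top Ay$ with uniform probability at most $\alpha$, so (P4) completes the proof.
\end{proof}

If a whitening equals $c\bI$ on $\cH_Z^\perp$, its kernel splits as
\begin{equation}\label{eq:split}
H=cR+H_Z,\qquad R(x,x')=k(x,x')-k(x,Z)k(Z,Z)^{-1}k(Z,x').
\end{equation}
Both parts are positive semidefinite, so each has norm at most $\|H\|_2$. The range of $H_Z$ lies in $\cH_Z$, so $\tr H_Z\le\sqrt n\|H\|_2$. We assume $H\ne0$, since otherwise the test never rejects.

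The next lemma covers a fixed kernel on $\Sph$, for which we put $\beta=1$ and $u=x$, and the kernels \eqref{eq:gauss} with $\beta\le1$. By \eqref{eq:coef}, applied to each factor, in both cases the eigenvalue $\lambda_\circ$ on the degree-$m$ harmonics of $u$, and the largest eigenvalue $\lambda_*$ in degree above $L$, satisfy
\[
\lambda_\circ\asymp(\beta/d)^m,\qquad\lambda_*\lesssim(\beta/d)^{L+1}.
\]
Call $Z$ \emph{good} if the $G_m$-Gram matrix of its $u$-coordinates is at least $I/2$. By Lemma~\ref{lem:gram}(i), this has probability tending to one.

\begin{lemma}\label{lem:white}
Fix $\delta'>0$. Uniformly over good $Z$ and whitened kernels with $n\langle H,\Sigma\rangle\le d^{-\delta'}\|H\|_2$, we have $\bbM(\mathrm{reject}\mid Z)\le\alpha+o(1)$.
\end{lemma}

\begin{proof}
Take any sequence of such $Z$ and $H$, with $\|H\|_2=1$. For $f=\sum_at_ak_{Z_a}$, projection onto the degree-$m$ harmonics of $u$ gives
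\begin{equation}\label{eq:flower}
\|f\|_2^2\ge\tfrac12\lambda_\circ^2D_m|t|^2 .
\end{equation}
On the other hand, $\|\Pi_{>L}f\|_2^2\le\lambda_*\|f\|_\cH^2\le\lambda_*n|t|^2$. Since $L=4m$, it follows that $\|\Pi_{>L}H_Z\|_2\lesssim d^{-m}\|H_Z\|_2$.

Let $\bJ:\cH\to L^2(\sigma)$ be the inclusion. Then $R=\bJ\mathbf P\bJ^*$ for a projection $\mathbf P$, so $\|\Pi_{>L}R\|_2\le\|\Pi_{>L}\bJ\|_\op\|\bJ\|_\HS=\sqrt{\lambda_*}$. As $k-R$ has rank at most $n$,
\begin{equation}\label{eq:rank}
\|R\|_2\ge\lambda_\circ\sqrt{D_m-n}.
\end{equation}
Thus $\|\Pi_{>L}R\|_2\lesssim d^{-m}\|R\|_2$ as well. Consequently the polynomial $\tilde H=\Pi_{\le L}H\Pi_{\le L}$ satisfies $\|H-\tilde H\|_2\lesssim d^{-m}$.

Let $A,\tilde A$ be the off-diagonal Gram matrices of $H,\tilde H$ on $X$. Then $\E\|A-\tilde A\|_\HS^2\lesssim n^2d^{-2m}\to0$. Condition (a) of Lemma~\ref{lem:blind} follows from (P1) and Lemma~\ref{lem:gram}(ii). The operator $\Sigma$ commutes with $\Pi_{\le L}$, so the U-statistic $\tr(\tilde AE)$ has mean between $0$ and $n^2\langle H,\Sigma\rangle\le nd^{-\delta'}$. Since $|\Sigma|\le|G_m|$, its variance is $\lesssim n^3\|\tilde H\|_4^2\|G_m\|_4^2\lesssim n^2d^{-\delta}$. This is condition (b).
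\end{proof}

To obtain the exact exponent we need more than \eqref{eq:rank}. For a fixed kernel let $k^L=\sum_{j\le L}b_jG_j$ and $\tau=\sum_{j>L}b_j\asymp1$. The Gram matrices of $k$ and $k^L$ on $n$ uniform points satisfy
\begin{equation}\label{eq:ridge}
K=K^L+\tau I+\Delta,\qquad\E\|\Delta\|_\HS^2\le n^2/D_{L+1}.
\end{equation}
For a sample $z$ of $n$ or $n-2$ uniform points and $\nu\ge\tau/2$, define
\[
R_\nu(x,x')=k^L(x,x')-k^L(x,z)(k^L(z,z)+\nu)^{-1}k^L(z,x'),\qquad\zeta_\nu^2=\sum_{j\le L}D_j\min\{\lambda_j,\nu/n\}^2 .
\]

\begin{lemma}\label{lem:resid}
Uniformly in $\nu\ge\tau/2$, the norm $\|R_\nu\|_2$ is within a factor $O(\log^2d)$ of $\zeta_\nu$, except with probability smaller than every power of $1/d$. If $n\le d^{\theta(m)-\delta}$, then $\zeta_\nu\gtrsim nd^{\delta-m}$.
\end{lemma}

\begin{proof}
Work in the space of $k^L$, with $\hat\bS=n^{-1}\sum_ak^L_{z_a}\otimes k^L_{z_a}$ and $\gamma=\nu/n$. By the Woodbury identity, $R_\nu(x,x')=\gamma\langle k^L_x,(\hat\bS+\gamma)^{-1}k^L_{x'}\rangle$. Apply \eqref{eq:conc} with $\gamma\log^2d$ in place of $\gamma$, for which $n/\Lambda\gtrsim\log^2d$. It shows that $R_\nu$ and $\gamma(k^L)_\gamma$ are within a factor $O(\log^2d)$ in the operator order, and the norm of the latter is of order $\zeta_\nu$. Next, take a maximiser $1\le j\le m$ in \eqref{eq:theta}. Then $n\le d^{m-j/2-\delta}$ and $n^2\le d^{m+j/2-2\delta}$, so
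$\zeta_\nu\gtrsim\min\{d^{-j/2},d^{j/2}/n\}\ge nd^{\delta-m}$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:mean}(i)]
\textbf{Whitened mean tests.} By \eqref{eq:ridge}, $K\succeq K^L+\tau I/2$ on $Z$ with probability tending to one. In that case $\Pi_{\le L}R\,\Pi_{\le L}\succeq R_{\tau/2}$. Lemma~\ref{lem:resid} then gives $\|R\|_2\gtrsim nd^{\delta-m}/\log^2d$, again with probability tending to one. Using \eqref{eq:Sigma}, \eqref{eq:split}, $\tr R\le1$ and $\theta(m)\le2m/3$, we find for every whitening that
\[
\frac{n\langle H,\Sigma\rangle}{\|H\|_2}\le\frac n{D_m}\,\frac{\tr H}{\|H\|_2}\le\frac n{D_m}\Big(\frac1{\|R\|_2}+\sqrt n\Big)\lesssim d^{-\delta}\log^2d .
\]
Lemmas~\ref{lem:white} and~\ref{lem:prior} apply.

\textbf{The plug-in statistic.} Now take Gram matrices on $X$. We have $\Tm=4-4\gamma Y^\top(K+n\gamma)^{-1}Y$. Put $\nu=n\gamma+\tau$ and $M=(K^L+\nu)^{-1}$. Let $A$ and $\tilde A$ be the off-diagonal parts of $-\nu^2\zeta_\nu^{-1}(K+n\gamma)^{-1}$ and $-\nu^2\zeta_\nu^{-1}M$. When $\|\Delta\|_\op\le\tau/2$, the resolvent identity gives $\|A-\tilde A\|_\HS\le2\|\Delta\|_\HS/\zeta_\nu$, which tends to zero in probability.

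Build $R_\nu$ from $X_3,\dots,X_n$. Inverting a Schur complement gives $\tilde A_{12}=F(X_1,X_2)/\zeta_\nu$, where
\[
F(x,x')=\frac{\nu^2R_\nu(x,x')}{(\nu+R_\nu(x,x))(\nu+R_\nu(x',x'))-R_\nu(x,x')^2}.
\]
The denominator lies between $\nu^2$ and $(\nu+1)^2$, so $|F|\asymp|R_\nu|$ and $|F|\le1$. Since $R_\nu$ is a polynomial of bounded degree, condition (a) of Lemma~\ref{lem:blind} follows from Lemmas~\ref{lem:gram}(ii) and~\ref{lem:resid} and (P1). A geometric series and the Schur product theorem show that $F$ is positive semidefinite. By \eqref{eq:Sigma},
\[
0\le\E\tr(\tilde AE)\le\frac{n^2\,\E\tr F}{\zeta_\nu D_m}\lesssim nd^{-\delta}.
\]
For the variance, let $w$ be column $i$ of $M$ without its diagonal entry. Deleting observation $i$ replaces $M$ by $M_{-i,-i}-ww^\top/M_{ii}$. It therefore changes $\tr(ME)$ by at most
\[
|w^\top E_{-i,-i}w|/M_{ii}+2|w^\top E_{-i,i}|\lesssim\|E\|_\op|w|,
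\]
because $|w|\le1/\nu$ and $M_{ii}\ge1/(1+\nu)$. The Efron--Stein inequality yields
\[
\Var\tr(\tilde AE)\lesssim\E\big[\|E\|_\op^2\|\tilde A\|_\HS^2\big]\le n^3d^{-m+o(1)}\le n^2d^{-\delta+o(1)}.
\]
Here the $\prec$ bounds pass to the expectation because both norms are always at most a power of $d$. This is condition (b), and Lemmas~\ref{lem:blind} and~\ref{lem:prior} apply.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:square}(i)]
We bound the rejection probability given $Z$ in three ranges of $\beta$. The threshold $\beta_d$ is chosen first, independently of $\rho$, and then $\rho_d\le1/d$. Write $u_i,v_i$ for the coordinates of $X_i$, and $z_a$ for the $u$-coordinate of $Z_a$. The $z_a$ are almost surely distinct. Every non-zero whitened kernel has the form
\begin{equation}\label{eq:expsum}
H(x,x')=c\,k(x,x')+\sum_{a,b}B_{ab}\,k(x,Z_a)k(x',Z_b),\qquad(c,B)\ne0 .
\end{equation}

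\textbf{Step 1: $\beta\le1$.} Let $Z$ be good, and let $\Pi$ project onto the degree-$m$ harmonics of $v$. By \eqref{eq:coef}, the eigenvalue of $k$ on them is $\lambda'\lesssim\rho^m\lambda_\circ$. By \eqref{eq:rank}, $\tr(\Pi R)\le\lambda'D_m\lesssim\rho^m\sqrt{D_m}\|R\|_2$. For $f=\sum t_ak_{Z_a}$, \eqref{eq:flower} gives $\|\Pi f\|_2^2\le\lambda'^2D_mn|t|^2\lesssim\rho^{2m}n\|f\|_2^2$. Hence $\tr(\Pi H_Z)\lesssim\rho^{2m}n^{3/2}\|H\|_2$. For $\rho\le1/d$ we conclude that $\tr(\Pi H)\lesssim\|H\|_2$. Since $|\sinh t-t|\le|t|^3$ on $[-1,1]$, (P1) gives
\[
\langle H,\Sigma\rangle\le\tr(\Pi H)/D_m+\|H\|_2\|G_m\|_6^3\lesssim d^{-m}\|H\|_2 .
\]
So Lemma~\ref{lem:white} applies.

\textbf{Step 2: $\beta\ge\beta_d$.} Fix $d$ and $n\le d^m$, and expand every $H(X_i,X_j)$, $i<j$, by \eqref{eq:expsum}. Given $Z$ and the $v_i$, the log-modulus of each non-zero term is a constant plus $\beta$ times one of the functions
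\[
u_i\cdot u_j,\qquad u_i\cdot z_a+u_j\cdot z_b .
\]
Any two of these functions differ by a non-constant analytic function of $(u_1,\dots,u_n)$, which has an atomless law. Such a law gives uniformly small mass to short intervals. By dominated convergence over $Z$, we can choose $\beta_d\ge1$, independently of $\rho$, of $n\le d^m$ and of the test, with the following property. Outside an event of probability $1/d$, if $\beta\ge\beta_d$ then any two non-zero terms differ in modulus by a factor of at least $10$. Each entry is then within a factor $1\pm1/9$ of its largest term. So the numbers $|H(X_i,X_j)|$ are non-zero and differ by factors of at least $8$.

List the edges $\{i,j\}$ in decreasing order of these numbers, and discard each edge that closes a cycle with earlier ones. For the $l$th remaining edge put $e_l(y)=\sign(H(X_i,X_j))y_iy_j$. When two label vectors are compared, the first edge on which their products $y_iy_j$ differ is a remaining edge, and it outweighs all later edges together. Hence $T_\bB$ orders label vectors lexicographically by $(e_1,\dots,e_{n-1})$. These signs are independent and fair under uniform labels, because the remaining edges form a tree. For fixed $r$, the $p$-value is therefore at least $\sum_{l\le r}2^{-l}\mathbf 1\{e_l(Y)=-1\}$. This sum involves at most $2r$ labels, and under uniform labels it is at most $\alpha$ with probability at most $\alpha+2^{-r}$. By the coupling \eqref{eq:flip}, the rejection probability given $(X,Z)$ is at most
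\[
\alpha+2^{-r}+2r\|G-I\|_\op .
\]
Let $d\to\infty$ and then $r\to\infty$.

\textbf{Step 3: $1\le\beta\le\beta_d$.} Fix $d$, $n$ and the spherical coordinates of $Z$, and take any sequence of tests in this range with $\rho\to0$. Scale $(c,B)$ to unit length and pass to a subsequence along which $(\beta,c,B)$ converges. Then $H$ converges uniformly to a positive semidefinite analytic kernel $H_0(u,u')$.

The kernel $H_0$ is not constant. Indeed, $H_0(\cdot,u')$ is the Gaussian mean embedding of a finitely supported signed measure on $\Sph$, and a constant is the embedding of a multiple of the uniform law. By universality, these agree only if both measures vanish. If this held for all $u'$, it would force $c=0$ and then $B=0$.

Let $y\ne\pm y'$ and $J=\{i:y_i\ne y_i'\}$. The limiting statistics at $y$ and $y'$ differ by a positive multiple of
\[
\sum_{i\in J,\ j\notin J}y_iy_jH_0(u_i,u_j).
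\]
If this vanished identically, a mixed difference in one $u_i$ and one $u_j$ would give $H_0(u,u)-2H_0(u,u')+H_0(u',u')=0$ for all $u,u'$. The feature map of $H_0$ would then be constant, and so would $H_0$. By analyticity, the sum is thus almost surely non-zero. It follows that, almost surely, the rejection region eventually equals that of $H_0$.

Under $\bbM$ the labels are independent of the $u_i$, and their law is within $\sqrt n\,\E|\bar h|\le\sqrt{n/D_m}$ of uniform in total variation. So the upper limit of $\bbM(\mathrm{reject}\mid Z)$ along any such sequence is at most $\alpha+\sqrt{n/D_m}$. By dominated convergence we can choose $\rho_d\le1/d$ such that, for all $n\le d^m$ and all tests,
\[
\E\Big[\big(\bbM(\mathrm{reject}\mid Z)-\alpha-\sqrt{n/D_m}\big)_+\mathbf 1\{1\le\beta\le\beta_d\}\Big]\le1/d .
\]
The three steps give $\bbM(\mathrm{reject})\le\alpha+o(1)$, and Lemma~\ref{lem:prior} concludes.
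\end{proof}

\subsection*{Upper Bounds}

All the upper bounds follow from one statement, valid for any continuous kernel and reference law $\sigma$.

\begin{proposition}\label{prop:upper}
Let $\Pi$ be an orthogonal projection in $L^2(\sigma)$, and consider the pairs with $1/2\le p,q\le3/2$ and $\|\Pi(p-q)\|_2\ge\varepsilon$. Suppose that $n\to\infty$ and $n\gg\Lambda\log n$. The following tests have power tending to one, uniformly over these pairs.
\begin{itemize}
\item[(a)] The mean test with $\bB=(n^{-1}\sum_ak_{Z_a}\otimes k_{Z_a}+\gamma)^{-1}$, if $k_\gamma\succeq w\Pi$ and $nw\gg\|k_\gamma\|_2$.
\item[(b)] The test based on $\Tc$, if $k_\gamma^2\succeq w\Pi$ and $nw\gg\psi\log n$, where $\psi=\max\{1,\|k_\gamma^2\|_2\}$.
\end{itemize}
\end{proposition}

\begin{proof}
Let $h=(p-q)/2$ and let $Y'$ be independent uniform labels. The expected $p$-value is $\Pr(T(Y)\le T(Y'))$, so it suffices to show that this tends to zero.

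(a) Condition on a sample $Z$ satisfying \eqref{eq:conc}, so that $k_\gamma/2\preceq H\preceq8k_\gamma$. Then $s=\langle h,Hh\rangle\gtrsim w$. The U-statistic $\sum_{i\ne j}(Y_iY_j-Y_i'Y_j')H(X_i,X_j)$ has mean $n(n-1)s$. Its variance is
\[
\lesssim n^3\|Hh\|_2^2+n^2\|H\|_2^2\le n^3\|H\|_2\,s+n^2\|H\|_2^2=o(n^4s^2).
\]

(b) \textbf{Step 1: a small extra ridge.} Put $\xi_x=(\bS_\sigma+\gamma)^{-1/2}k_x$ and $\Xi_\pm(y)=\frac2n\sum_{y_i=\pm1}\xi_{X_i}\otimes\xi_{X_i}$. Define
\[
\bD_\eta=\gamma(\bS_\sigma+\gamma)^{-1}+\eta\bI,\qquad T_\eta(y)=-\sum_\pm\log\det(\bI+\bD_\eta^{-1}\Xi_\pm(y)),\qquad W_\eta=T_\eta(Y)-T_\eta(Y').
\]
Then $W_0=2(\Tc(Y)-\Tc(Y'))$. The derivative $\partial_\eta W_\eta$ is the sum of two terms of the form $\tr[(\bD_\eta+\Xi)^{-1}(\Xi-\Xi')(\bD_\eta+\Xi')^{-1}]$. It is $O(\Lambda)$ for all $\eta\ge0$ when \eqref{eq:conc} holds for both labellings. Fix $\eta=n^{-3}$ and write $T,W$ for $T_\eta,W_\eta$. With probability tending to one, $|W-W_0|\lesssim n^{-2}=o(w)$. It suffices to prove that $\E W\gtrsim w$ and $\Var W=o((\E W)^2)$.

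\textbf{Step 2: the effect of two observations.} Form $\Xi_\pm$ from observations $3,\dots,n$, and let
\[
N_\pm(x,x')=\tfrac2n\langle\xi_x,(\bD_\eta+\Xi_\pm)^{-1}\xi_{x'}\rangle,\qquad\omega_\pm(x)=\frac1{1+N_\pm(x,x)},
\]
\[
\Psi_\pm(x,x')=-\log\big(1-\omega_\pm(x)\omega_\pm(x')N_\pm(x,x')^2\big).
\]
The matrix determinant lemma gives
\begin{equation}\label{eq:two}
T(y)=T_{\mathrm{rest}}+\log\omega_{y_1}(X_1)+\log\omega_{y_2}(X_2)+\mathbf 1\{y_1=y_2\}\Psi_{y_1}(X_1,X_2),
\end{equation}
where $T_{\mathrm{rest}}$ does not involve the first two observations. Expanding the logarithm shows that $\Psi_\pm$ is positive semidefinite and dominates the kernel $\omega_\pm(x)\omega_\pm(x')N_\pm(x,x')^2$. Pointwise, $0\le\Psi_\pm(x,x')\le\log(1+N_\pm(x,x))\lesssim\log n$.

For $t\in[0,1]$, let $\E_t$ refer to i.i.d.\ observations with joint density $\frac12(\frac{p+q}2+tyh)$. Thus $(X,Y)$ corresponds to $t=1$ and $(X,Y')$ to $t=0$. For each $t$, \eqref{eq:conc} holds except with probability $O(n^{-10})$. On that event, $nN_\pm$ and $k_\gamma$ are within constant factors in the operator order, $\omega_\pm\to1$ uniformly, and $\Psi_\pm\le2N_\pm^2$ pointwise. In particular,
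\[
\langle h,\Psi_\pm h\rangle\gtrsim n^{-2}\langle\omega_\pm h,k_\gamma^2(\omega_\pm h)\rangle\ge n^{-2}w\|\Pi(\omega_\pm h)\|_2^2\gtrsim n^{-2}w .
\]
Set $\bar\Psi_{\pm,t}=\E_t\Psi_\pm$ and $s(t)=\sum_\pm\langle h,\bar\Psi_{\pm,t}h\rangle$. We obtain
\begin{equation}\label{eq:psi}
\E_t\|\Psi_\pm\|_2^2\lesssim\psi^2/n^4,\qquad w/n^2\lesssim s(t)\lesssim\psi/n^2 .
\end{equation}

\textbf{Step 3: mean and variance.} The polynomial $t\mapsto\E_tT$ is even, since $T(-y)=T(y)$. By \eqref{eq:two}, its second derivative is $n(n-1)s(t)/4$. Therefore
\begin{equation}\label{eq:EW}
\E W=\frac{n(n-1)}4\int_0^1(1-t)s(t)\,dt\gtrsim w .
\end{equation}
Consider the Hoeffding decomposition of $W$ in the i.i.d.\ triples $(X_i,Y_i,Y'_i)$. By \eqref{eq:two} and \eqref{eq:psi}, the components involving both of two given triples have total variance $O(\psi^2/n^4)$. So all components of order at least two contribute $O(\psi^2/n^2)$.

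For the first order, let $f_t(x,y)$ be the $\E_t$-expectation of $T$ with the first observation fixed at $(x,y)$. By symmetry, $f_0$ does not depend on $y$. Differentiating in $t$ and using \eqref{eq:two} gives
\[
\E[W\mid X_1,Y_1,Y_1']=(f_1-f_0)(X_1,Y_1)=\text{const}+\frac{n-1}2\,Y_1\int_0^1(\bar\Psi_{Y_1,t}h)(X_1)\,dt .
\]
By positivity, $\|\bar\Psi_{\pm,t}h\|_2^2\le\|\bar\Psi_{\pm,t}\|_\op\,s(t)\lesssim\psi s(t)/n^2$. The first-order components thus contribute $O(n\psi(\int_0^1\sqrt s)^2)$. Split this integral at $1-1/n$. Use Cauchy--Schwarz with \eqref{eq:EW} on the first part, and \eqref{eq:psi} on the second. The result is
\[
\Var W\lesssim\frac{\psi\log n}n\,\E W+\frac{\psi^2}{n^2}=o\big((\E W)^2\big).\qedhere
\]
\end{proof}

Below we use that $n\gg d^a\log d$ implies $n\gg d^a\log n$.

\begin{proof}[Proof of Theorem~\ref{thm:mean}(ii)]
Write $\theta=\theta(m)$ and $\gamma=d^{-\theta}$. Then $\Lambda\le d^\theta$, and $k_\gamma\succeq w\Pi_{\le m}$ with $w\asymp d^{\theta-m}$. The degrees above $m$ contribute at most $\gamma^{-2}/D_{m+1}$ to $\|k_\gamma\|_2^2$. Hence
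\[
\|k_\gamma\|_2\lesssim\max_{j\le m+1}\min\{d^{j/2},d^{\theta-j/2}\}\le d^{2\theta-m},
\]
because for each $j$ either $\theta\ge m/2+j/4$ or $\theta\ge m-j/2$. Apply Proposition~\ref{prop:upper}(a).
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:cov}]
Let $\ell=\lceil m/2\rceil$. Then $\Lambda\le d^{\ell-1/2}\le d^{m/2}$, and $k_\gamma$ dominates a constant multiple of $\Pi_{\ell-1}+d^{-1/2}\Pi_\ell$. Apply \eqref{eq:product} with $(a,b)=(\ell,\ell)$ for even $j$ and $(\ell-1,\ell)$ for odd $j$. It shows that $k_\gamma^2$ has eigenvalue $\gtrsim d^{\ell-1-j/2}$ in every degree $j\le m$, so we may take $w\asymp d^{\ell-1-m/2}$. By (P1) for $j\le L$, and $\|G_j\|_4^4\le\|G_j\|_2^2$ for $j>L$,
\[
\|k_\gamma\|_4\lesssim\sum_{j\le L}\min\{d^{j/2},d^{\ell-1/2-j/2}\}+\gamma^{-1}D_{L+1}^{-1/4}\lesssim d^{(\ell-1)/2}.
\]
Thus $\psi\lesssim d^{\ell-1}$, and Proposition~\ref{prop:upper}(b) applies. The converse is Lemma~\ref{lem:prior}.
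\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:close}]
Here $\Gamma=\sigma$. The operator $\mathbf A=\int h(x)\,\xi_x\otimes\xi_x\,d\sigma(x)$ has norm at most $1/2$, and $t-\log(1+t)\le t^2$ for $|t|\le1/2$. So the two divergences sum to at most $\|\mathbf A\|_\HS^2=\langle h,k_\gamma^2h\rangle$. In degree $j\ge m$, the eigenvalue of $k_\gamma^2$ is at most $\psi/\sqrt{D_j}\lesssim d^{\ell-1-m/2}\le d^{-1/2}$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:square}(ii)]
Fix $d$, $\rho$ and an integer $\ell\ge1$. Put $\gamma=\beta^{\ell+1/2}$ and let $\beta\to0$. By \eqref{eq:coef}, the eigenvalues of \eqref{eq:gauss} in degree at most $\ell$ are at least a positive multiple of $\beta^\ell$, and the remaining part of the kernel is uniformly $O(\beta^{\ell+1})$. Hence $k_\gamma$ converges uniformly to the kernel of $\Pi_{\le\ell}$. That kernel has constant diagonal equal to $\|\Pi_{\le\ell}\|_2^2\asymp d^\ell$. Choose $\beta$ so that the uniform distance is at most $1/2$. Then, using (P1),
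\[
k_\gamma\succeq\tfrac12\Pi_{\le\ell},\qquad\Lambda\lesssim d^\ell,\qquad\|k_\gamma\|_2\lesssim d^{\ell/2},\qquad\psi\lesssim d^\ell .
\]
Let $\Pi$ project onto the polynomials in $v$ of degree at most $m$. For $\ell=m$, Proposition~\ref{prop:upper}(a) gives the claim about the mean test. For $\ell=m/2$, applying \eqref{eq:product} in the variable $v$ with $(a,b)=(\ell,\ell)$ and $(\ell-1,\ell)$ gives $k_\gamma^2\succeq w\Pi$ with $w\asymp1$. Proposition~\ref{prop:upper}(b) then gives the claim about $\Tc$. The last assertion is Lemma~\ref{lem:prior}.
\end{proof}

\end{document}
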